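# Minimax exponent and robust estimation of the conditional tail dependence coefficient with unknown margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local minimum density power divergence estimator, with robustness parameter $\alpha>0$, of the conditional coefficient of tail dependence when the margins are estimated by kernel smoothing. Its asymptotic normality was known under a bandwidth condition that severely limits the rate. We prove it, with the same limit as for known margins, whenever the relative error of the margins at the threshold is negligible compared with the standard error. Over a second order class with Hölder conditions on the coefficient and the margins, and two-sided mass bounds on the design, the suitably tuned estimator converges at the rate $n^{-1/\{2+\max(d_1,d_2)\}}$, where $d_1$ and $d_2$ are explicit. If $d_2\le d_1$, this is the minimax rate, with or without knowledge of the margins. If $d_2>d_1$, it is minimax up to a factor $\ln^2 n$, and no estimator attains the rate for known margins. The latter bound uses designs with disconnected support.

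*AMS subject classifications:* primary 62G32; secondary 62C20, 62G35

*Keywords:* Coefficient of tail dependence, Local estimation, Minimax rate, Moment matching, Robustness

## 1. Introduction

Two risks can be strongly dependent at moderate levels and almost independent at extreme ones, and their joint tail often changes with time, location or other covariates. The coefficient of tail dependence of [15] measures the weight of this tail by a single number. Since it is a property of the copula, its estimation starts with a standardization of the margins. Without covariates one uses ranks, and the rate of convergence is not affected; see [8,14,17], and [9] for a robust method. With covariates, the margins must be estimated locally and far in their tails. This paper quantifies the cost of that step.

We observe $n$ independent copies of $(X,Y^{(1)},Y^{(2)})$, where $X\in\mathbb R^p$ has density $f_X$ and support $S_X$. Write $\overline F_j(\cdot|x')=1-F_j(\cdot|x')$ for the survival function of $Y^{(j)}$ given $X=x'$, assumed continuous. The model is

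$$
D(y|x'):=\Pr\{\overline F_1(Y^{(1)}|x')<y,\ \overline F_2(Y^{(2)}|x')<y\mid X=x'\}=C(x')y^{1/\eta(x')}\Big\{1+\frac{\delta(y|x')}{\eta(x')}\Big\}, \tag{1}
$$

for $y\in(0,1]$, where $\eta(x')\in(0,1]$ and $\delta(y|x')\to0$ as $y\to0$. The target is $\eta_0:=\eta(x)$ at a given $x\in S_X$. Nothing is assumed about the copula away from its diagonal.

The closest work is that of Goegebeur, Guillou, Ho and Qin [11]. Building on [7,10], they fit the extended Pareto distribution of [4] locally, using the minimum density power divergence (MDPD) criterion of [2]. Their main result, Theorem 3.2, establishes asymptotic normality with estimated margins. If the margins are $\gamma$-Hölder in the covariate, it requires slightly more than

$$
nh_n^p\max\{(nc_n^p)^{-1/2},c_n^\gamma\}\longrightarrow0, \tag{2}
$$

where $h_n$ is the bandwidth of the fit and $c_n$ that of the margins. The fit may therefore use only $o(n^{\gamma/(2\gamma+p)})$ observations, extreme or not. Related problems with estimated margins are treated in [20] for conditional copulas and in [22] for tests of conditional tail independence. Minimax rates for a univariate tail index are given in [6,12]. We know of no lower bound for $\eta_0$ that accounts for unknown conditional margins.

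Our first result, Theorem 3.1, replaces (2) by a much weaker condition, for the same estimator with $\alpha>0$. It also dispenses with smoothness of $f_X$ and $C$. We then show that the resulting range of rates is essentially the largest possible. Suppose that $\eta$ is $\beta$-Hölder at $x$, that $\eta_0\ge\eta_*$ with $\eta_*\in(0,1)$, that $\delta(y|\cdot)=O(y^\tau)$, and that the design satisfies Assumption $(\mathcal D)$ below. Set

$$
d_1:=\frac1{\eta_*\tau}+\frac p\beta,\qquad d_2:=\frac1\tau+\frac p\gamma\Big(1+\frac{1-\xi}{\tau}\Big). \tag{3}
$$

Here $\xi\in[0,1)$ is a tail weight in the Hölder condition on the margins, and $\xi=0$ in [11]. The minimax exponent is $1/(2+d_1)$ for known margins and $1/\{2+\max(d_1,d_2)\}$ for unknown margins, and the MDPD estimator attains both. For instance, if $p=\beta=\gamma=\tau=1$ and $\eta_0=\eta_*=1/2$, the conditions of [11] keep the rate slower than $n^{-1/12}$, whereas we obtain the optimal rate $n^{-1/5}$.

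The lower bound involving $d_1$ localizes the argument of [12]. The one involving $d_2$ uses three known devices: priors with matching moments [5,16], designs that vanish between small cells [1,13], and inverted max-stable distributions [21]. The new element is a fixed joint tail whose coefficient alternates between two values as the margins move along an analytic curve.

Section 2 introduces the estimator and treats known margins. Section 3 contains the main limit theorem, and Section 4 the results on optimality. The Appendix gives the proofs.

## 2. Case of known margins

Let $B_{x'}(r)$ be the closed ball with center $x'$ and radius $r$ for a norm $\|\cdot\|$. Fix $M\ge1$, $\beta,\tau>0$ and $\eta_*\in(0,1)$, and put $\mathcal N:=S_X\cap B_x(1/M)$.

**Assumption $(\mathcal D)$.** We have $f_X\le M$ on $\mathcal N$, and $\Pr\{X\in B_{x'}(r)\}\ge r^p/M$ for $x'\in\mathcal N$ and $0<r\le1/M$.

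**Assumption $(\mathcal H)$.** We have $\eta_0\ge\eta_*$ and, for $x'\in\mathcal N$ and $y\in(0,1]$,
$$|\eta(x')-\eta_0|\le M\|x'-x\|^\beta,\qquad 1/M\le C(x')\le M,\qquad|\delta(y|x')|\le M.$$

**Assumption $(\mathcal K)$.** The kernel $K$ is a bounded density supported in $B_0(1)$, and it is bounded away from zero on some ball centered at the origin.

Throughout, the law of the observations may depend on $n$, as long as the constants in the assumptions do not.

Let $Z_i:=1/\max_j\overline F_j(Y_i^{(j)}|X_i)$ and $K_i:=K\{(x-X_i)/h_n\}$, and let $u_n$ be a non-random threshold. Fix $\alpha>0$ and $\rho<0$. For $\theta=(\eta,\delta)^\top$ with $\eta>0$ and $\delta>\max(-1,\eta/\rho)$, the extended Pareto density is

$$
g_\theta(z):=\frac{z^{-1/\eta-1}}{\eta}\{1+\delta(1-z^{\rho/\eta})\}^{-1/\eta-1}\big[1+\delta\{1-(1+\rho/\eta)z^{\rho/\eta}\}\big],\qquad z\ge1.
$$

Put $s_\theta:=\nabla_\theta\ln g_\theta$ and $\psi_\theta:=g_\theta^\alpha s_\theta-\int_1^\infty g_\theta^{1+\alpha}s_\theta\,dz$. The MDPD equations of [11] read

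$$
\sum_{i=1}^nK_i\,\psi_\theta(Z_i/u_n)\mathbb 1_{(Z_i>u_n)}=0. \tag{4}
$$

To single out one solution we use a pilot estimator in the spirit of [17]. With $N_n(z):=\sum_iK_i\mathbb 1_{(Z_i>u_nz)}$, let

$$
\widetilde\eta_n:=\frac{\ln2}{\ln\{N_n(1)/N_n(2)\}},\qquad \nu_n:=\frac{N_n(1)}{\{\sum_iK_i^2\mathbb 1_{(Z_i>u_n)}\}^{1/2}}.
$$

The estimator $\widehat\theta_n=(\widehat\eta_n,\widehat\delta_n)^\top$ is the solution of (4) closest to $(\widetilde\eta_n,0)^\top$. Any of these quantities is given a fixed arbitrary value when it is undefined.

Let a subscript $0$ denote evaluation at $\theta_0:=(\eta_0,0)^\top$, so that

$$
s_0(z)=\Big(\frac{\ln z-\eta_0}{\eta_0^2},\ \frac{(1-\rho)z^{\rho/\eta_0}-1}{\eta_0}\Big)^\top.
$$

With integrals over $[1,\infty)$, define

$$
\mathbf J:=\int g_0^{1+\alpha}s_0s_0^\top dz,\qquad \boldsymbol\Gamma:=\int\psi_0\psi_0^\top g_0\,dz,\qquad\boldsymbol\Sigma:=\mathbf J^{-1}\boldsymbol\Gamma\mathbf J^{-1},
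$$
$$
\mathbf m:=\Big(\tau+\frac1{\eta_0}\Big)\mathbf J^{-1}\int z^{-\tau}\psi_0g_0\,dz .
$$

These are continuous functions of $\eta_0$. Both $\mathbf J$ and $\boldsymbol\Gamma$ are positive definite, because the components of $s_0$ are linearly independent and $g_0^\alpha s_0$ vanishes at infinity. If $\rho=-\tau\eta_0$, then $\mathbf m=(0,1)^\top$.

Finally, let $k_n:=nh_n^pD(1/u_n|x)$ and

$$
\Delta_n(b):=\sup_{x'\in S_X\cap B_x(h_n)}\ \sup_{0<v\le2}|\delta(v/u_n|x')-bv^\tau|,\qquad b\in\mathbb R.
$$

Consistency will be proved under

$$
u_n\to\infty,\qquad k_n\to\infty,\qquad h_n^\beta\ln u_n\to0,\qquad\Delta_n(0)\to0, \tag{5}
$$

and asymptotic normality when, in addition, for some $\lambda\in\mathbb R$,

$$
\sqrt{k_n}\,h_n^\beta\to0,\qquad\sqrt{k_n}\,\Delta_n(\lambda/\sqrt{k_n})\to0. \tag{6}
$$

**Theorem 2.1.** *Assume (1), $(\mathcal D)$, $(\mathcal H)$, $(\mathcal K)$ and (5).*

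*(i) With probability tending to one, $\widehat\theta_n$ solves (4) and coincides with any given consistent sequence of solutions. Moreover, $\nu_n^2$ is of exact order $k_n$ in probability, and*
$$\widehat\theta_n-\theta_0=O_P\{k_n^{-1/2}+h_n^\beta+\Delta_n(0)\}.$$

*(ii) If (6) holds as well, then*
$$
\nu_n\boldsymbol\Sigma^{-1/2}\big(\widehat\theta_n-\theta_0-\lambda k_n^{-1/2}\mathbf m\big)\rightsquigarrow\mathcal N_2(\mathbf 0,\mathbf I). \tag{7}
$$
*For a fixed law with $x\in Int(S_X)$ and with $f_X$ and $C$ continuous at $x$, this gives*
$$
\sqrt{k_nf_X(x)}\,(\widehat\theta_n-\theta_0)\rightsquigarrow\mathcal N_2\big(\lambda\sqrt{f_X(x)}\,\mathbf m,\ \|K\|_2^2\boldsymbol\Sigma\big). \tag{8}
$$

The form (8) is the one used in [7,11]. We need the version for triangular arrays to obtain uniform statements in Section 4.

## 3. Case of unknown margins

As in [11], the margins are now estimated by

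$$
F_{n,j}(y|x'):=\frac{\sum_{l=1}^nK\{(x'-X_l)/c_n\}\mathbb 1_{(Y_l^{(j)}\le y)}}{\sum_{l=1}^nK\{(x'-X_l)/c_n\}},
$$

and $Z_i$ is replaced by $\breve Z_i:=1/\max_j\{1-F_{n,j}(Y_i^{(j)}|X_i)\}$. We write $\breve\theta_n=(\breve\eta_n,\breve\delta_n)^\top$ and $\breve\nu_n$ for the resulting statistics. The value $\breve Z_i=\infty$ is possible, and $\psi_\theta(\infty)$ is then understood as a limit. This limit is finite because $\alpha>0$. We do not treat the non-robust case $\alpha=0$.

**Assumption $(\mathcal F)$.** There are $\gamma>0$ and $\xi\in[0,1)$ such that, for $x',x''\in\mathcal N$, $y\in\mathbb R$ and $j=1,2$,
$$
|\overline F_j(y|x')-\overline F_j(y|x'')|\le M\|x'-x''\|^\gamma\max\{\overline F_j(y|x'),\overline F_j(y|x'')\}^\xi .
$$

For $\xi=0$ this is a local version of the assumption in [11]. A positive $\xi$ says that the margins vary less in their tails. For example, Pareto margins $y^{-r(x')}$, with $r$ positive and $\gamma$-Hölder, satisfy $(\mathcal F)$ for every $\xi<1$ when $M$ is large enough.

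The relative error of the estimated margins at the level $1/u_n$ is measured by

$$
a_n:=u_n^{1-\xi}c_n^\gamma+\sqrt{\frac{u_n}{nc_n^p}} .
$$

The next lemma counts the observations that this error moves across a threshold.

**Lemma 3.1.** *Assume (1), $(\mathcal D)$, $(\mathcal H)$, $(\mathcal K)$, $(\mathcal F)$, (5) and $a_n\to0$. For every real sequence $b_n\to0$,*
$$
\sup_{z\ge1}E\sum_{i=1}^nK_i\big|\mathbb 1_{(\breve Z_i>u_nz)}-\mathbb 1_{(Z_i>u_nz)}\big|=O\big[k_n\{a_n+h_n^\beta+\Delta_n(b_n)\}\big].
$$

The error is thus a small fraction of the number $k_n$ of joint exceedances. This leads to our main limit theorem.

**Theorem 3.1.** *Assume (1), $(\mathcal D)$, $(\mathcal H)$, $(\mathcal K)$, $(\mathcal F)$ and (5).*

*(i) If $a_n\to0$, then Theorem 2.1(i) holds for $\breve\theta_n$ and $\breve\nu_n$, with the bound*
$$\breve\theta_n-\theta_0=O_P\{k_n^{-1/2}+h_n^\beta+\Delta_n(0)+a_n\}.$$

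*(ii) If (6) holds and*
$$
\sqrt{k_n}\,a_n\longrightarrow0, \tag{9}
$$
*then $\breve\theta_n-\widehat\theta_n=o_P(k_n^{-1/2})$, and Theorem 2.1(ii) holds for $\breve\theta_n$ and $\breve\nu_n$.*

The theorem covers both asymptotic dependence and asymptotic independence. It contains Theorem 3.2 of [11] for every $\alpha>0$, by the following proposition.

**Proposition 3.1.** *The hypotheses for consistency in [11, Theorem 3.2] imply those of Theorem 3.1(i) with $\xi=0$. The hypotheses for asymptotic normality imply those of Theorem 3.1(ii). If moreover $|\delta(y|x)|$ is of exact order $y^\tau$ as $y\to0$, the latter hypotheses of [11] force*
$$
\sqrt{k_n}=o(n^{e_0}),\qquad e_0:=\frac{\gamma}{(2\gamma+p)\{2+1/(\eta_0\tau)\}} .
$$

## 4. Optimal rates of convergence

Let $\mathcal P$ be the class of laws that satisfy (1), $(\mathcal D)$, $(\mathcal H)$, $(\mathcal F)$ and
$$|\delta(y|x')|\le My^\tau,\qquad x'\in\mathcal N,\ y\in(0,1].$$
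Let $\mathcal P_n\subset\mathcal P$ consist of the laws with $\eta_0\le\eta_*+1/\ln n$. With $d_1$ and $d_2$ as in (3), put

$$
\epsilon_n:=n^{-1/\{2+\max(d_1,d_2)\}} .
$$

**Theorem 4.1.** *Assume $(\mathcal K)$, and take $u_n=\epsilon_n^{-1/\tau}$ and $c_n=(\epsilon_nu_n^{\xi-1})^{1/\gamma}$.*

*(i) If $h_n=\epsilon_n^{1/\beta}$, then*
$$
\lim_{\Lambda\to\infty}\limsup_{n\to\infty}\sup_{\mathcal P}\Pr(|\breve\eta_n-\eta_0|>\Lambda\epsilon_n)=0 .
$$
*The same is true of $\widehat\eta_n$ when $\epsilon_n$ is replaced everywhere by $n^{-1/(2+d_1)}$.*

*(ii) Let $\omega_n\to\infty$ with $\omega_n\epsilon_n\to0$, and take $h_n=(\omega_n^2u_n^{1/\eta_*}/n)^{1/p}$. Along every sequence of laws in $\mathcal P_n$, $\breve\nu_n$ is of exact order $\omega_n$ in probability, and $\breve\nu_n(\breve\eta_n-\eta_0)/\sqrt{\Sigma_{11}}\rightsquigarrow\mathcal N(0,1)$.*

Evaluating $\Sigma_{11}$ at $\breve\eta_n$ gives confidence intervals that are asymptotically valid uniformly over $\mathcal P_n$. Their length can be of any order that tends to zero more slowly than $\epsilon_n$. We now turn to lower bounds.

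**Theorem 4.2.** *There exist $M_0,b>0$, depending only on $p,\beta,\gamma,\xi,\tau,\eta_*$ and the norm, such that for $M\ge M_0$*
$$
\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\mathcal P_n}\Pr(|T_n-\eta_0|\ge b\,r_n)\ge\frac14 ,
$$
*where the infimum is over all estimators, in each of the following cases:*

*(i) $r_n=n^{-1/(2+d_1)}$, even if the design and the margins are known;*

*(ii) $r_n=n^{-1/(2+d_2)}/\ln^2n$, even if the design is known and $\eta$, $C$ and $\delta$ do not depend on the covariate.*

Consequently, the rate for known margins is attainable over $\mathcal P$ if and only if $d_2\le d_1$, that is,

$$
\frac p\gamma\Big(1+\frac{1-\xi}\tau\Big)\le\frac p\beta+\frac1\tau\Big(\frac1{\eta_*}-1\Big).
$$

When this inequality fails, every estimator loses a power of $n$. The class $\mathcal P$ only bounds $\delta$, while [11] assumes that it is regularly varying. We check at the end of the Appendix that Theorem 4.2(ii) also holds within that narrower model.

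The table compares the exponents for $\beta=\gamma=\tau=1$, $\xi=0$ and $\eta_0=\eta_*=1/2$. These values of $\tau$ and $\eta_0$ are those of the Farlie–Gumbel–Morgenstern example in [11].

| $p$ | Ceiling $e_0$ under the conditions of [11] | Minimax exponent, unknown margins | Minimax exponent, known margins |
|---|---|---|---|
| 1 | 1/12 | 1/5 | 1/5 |
| 2 | 1/16 | 1/7 | 1/6 |
| 3 | 1/20 | 1/9 | 1/7 |

Three limitations should be noted. The tuning in Theorem 4.1 depends on the parameters of the class. When $d_2>d_1$, the upper and lower bounds differ by a factor $\ln^2n$. Finally, the proof of Theorem 4.2(ii) uses non-smooth copulas and a design that is uniform on many small cubes. Both are allowed here and in [11], but we make no claim about that bound for smooth copulas or for the uniform design on a single cube.

## Appendix. Proofs

We drop the index $n$ from $h_n,c_n,u_n,k_n,a_n$, and set $t:=1/u$, $\kappa:=1/\eta_*$, $W_i:=1/Z_i$ and $\breve W_i:=1/\breve Z_i$. Inequalities are meant for large $n$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend neither on $n$ nor on the law.

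**Proof of Theorem 2.1.** By passing to subsequences, we may assume that $\eta_0$ converges.

*Step 1: the joint tail.* Let $b_n\to0$, and put
$$e_n:=h^\beta+\Delta_n(b_n),\qquad\pi(x'):=C(x')t^{1/\eta(x')},\qquad H(v):=v^{1/\eta_0}(1+b_nv^\tau/\eta_0).$$
On $S_X\cap B_x(h)$ we have $1/\eta(x')=1/\eta_0+O(h^\beta)$. Hence $\pi(x')\asymp D(t|x)$ by (5), and $v^{1/\eta(x')}=v^{1/\eta_0}+O(h^\beta)$ on $[0,2]$. Thus (1) gives, uniformly in such $x'$,

$$
D(tv|x')=\pi(x')\{H(v)+O(e_n)\},\qquad0\le v\le2. \tag{10}
$$

The Lipschitz constant of $H$ on $[0,2]$ is bounded, since $\eta_0\le1$. By $(\mathcal H)$ we also have

$$
\Pr(W_1\le tv\mid X_1=x')\lesssim\pi(x')v^{2\kappa},\qquad v\ge1. \tag{11}
$$

For $l=1,2$, let $\phi_l:=nE\{K_1^l\pi(X_1)\}$. Assumptions $(\mathcal D)$ and $(\mathcal K)$ give $\phi_l\asymp k$.

*Step 2: linear statistics.* Call $\varphi$ admissible if $\varphi(v)=\int\mathbb 1_{(v<\sigma)}\,\mu(d\sigma)$ for a signed measure $\mu$ on $(0,1]$ of total variation $O(1)$. Put $S_l(\varphi):=\sum_iK_i^l\varphi(W_i/t)$. Integrating (10) against $\mu$, and using $\varphi^2\lesssim\mathbb 1_{[0,1)}$, we obtain

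$$
ES_l(\varphi)=\phi_l\Big\{\int_0^1\varphi\,dH+O(e_n)\Big\},\qquad\operatorname{Var}S_l(\varphi)=O(k). \tag{12}
$$

With $b_n=0$ it follows that

$$
S_l(\varphi)/\phi_l=\int_0^1\varphi(v)\,dv^{1/\eta_0}+O_P\{k^{-1/2}+h^\beta+\Delta_n(0)\}. \tag{13}
$$

Applying this to $\mathbb 1_{[0,1)}$ and $\mathbb 1_{[0,1/2)}$ shows that $\widetilde\eta_n-\eta_0=o_P(1)$ and $\nu_n=\phi_1\phi_2^{-1/2}\{1+o_P(1)\}$.

*Step 3: the solution of (4).* Let $\Theta:=[\eta_*/2,2]\times[-\delta_*,\delta_*]$, where $0<\delta_*<\min\{1,\eta_*/(2|\rho|)\}$. On this set,
$$g_\theta^\alpha(z)=z^{-\alpha(1+1/\eta)}R(\theta,z^{\rho/\eta}),$$
with $R$ smooth on $\Theta\times[0,1]$. The $\theta$-derivatives of $g_\theta^\alpha$ of order at most three are therefore $O\{z^{-\alpha}(1+\ln z)^3\}$, and their $z$-derivatives are $O\{z^{-\alpha-1}(1+\ln z)^3\}$.

Since $g_\theta^\alpha s_\theta=\nabla g_\theta^\alpha/\alpha$, the second $\theta$-derivatives of $\psi_\theta$ are uniformly bounded. Moreover, $v\mapsto f(1/v)\mathbb 1_{(v<1)}$ is admissible when $f$ is an entry of $\psi_0$, of $\nabla\psi_0$ or of $\psi_0\psi_0^\top$. We have $\int\psi_\theta g_\theta\,dz=0$, and differentiation gives $\int\nabla\psi_0\,g_0\,dz=-\mathbf J$.

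Let $\Psi(\theta)$ be the left side of (4) divided by $\phi_1$. By (13),

$$
\Psi(\theta_0)=O_P\{k^{-1/2}+h^\beta+\Delta_n(0)\},\qquad\nabla\Psi(\theta_0)=-\mathbf J+o_P(1),
$$

and $\sup_\Theta|\nabla^2\Psi|\lesssim N_n(1)/\phi_1=1+o_P(1)$. Hence there is a fixed $r>0$ such that, with probability tending to one, the map $\theta\mapsto\theta+\mathbf J^{-1}\Psi(\theta)$ is $1/2$-Lipschitz on the ball $|\theta-\theta_0|\le r$ and sends this ball into itself. Its fixed point $\theta^*$ is the only zero of $\Psi$ in the ball, and $|\theta^*-\theta_0|\le2|\mathbf J^{-1}\Psi(\theta_0)|$.

When $\theta^*$ and $(\widetilde\eta_n,0)^\top$ are both within $r/4$ of $\theta_0$, we have $\widehat\theta_n=\theta^*$. This proves (i), and Taylor's formula yields

$$
\widehat\theta_n-\theta_0=\{\mathbf J^{-1}+o_P(1)\}\Psi(\theta_0). \tag{14}
$$

*Step 4: the limit law.* Take $b_n=\lambda/\sqrt k$, so that $e_n=o(k^{-1/2})$ by (6). Then (12) gives
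$$E\Psi(\theta_0)=\lambda k^{-1/2}\mathbf J\mathbf m+o(k^{-1/2}).$$
The vector $\phi_1\Psi(\theta_0)$ is a sum of $n$ bounded i.i.d. terms. By (12), its covariance matrix is $\phi_2\{\boldsymbol\Gamma+o(1)\}+O(k^2/n)$, and $k/n\to0$. Since $\phi_2\to\infty$, Lindeberg's theorem and (14) give (7).

Under the continuity assumptions, $\phi_l\sim kf_X(x)\int K^l$, and (8) follows. $\square$

**Proof of Lemma 3.1.** It is enough to consider $i=1$. We condition on the first observation, with $X_1=x'\in S_X\cap B_x(h)$. Put $m:=nc^p$. The definition of $a\le1$ gives

$$
c^\gamma\le at^{1-\xi},\qquad\sqrt{t/m}\le ta,\qquad mt\ge1,\qquad1/m\le ta. \tag{15}
$$

Let $\xi':=\max(\xi,1/2)$, and fix $q\ge2$ with $q(1-\xi')>2\kappa$.

*Step 1: a weighted moment bound.* Fix $j$, and write
$$y:=Y_1^{(j)},\quad G:=\overline F_j(y|x'),\quad G_l:=\overline F_j(y|X_l),\quad w_l:=K\{(x'-X_l)/c\},\quad T:=\sum_{l=1}^nw_l.$$
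Then

$$
1-F_{n,j}(y|x')-G=\frac1T\sum_{l\ge2}w_l\{\mathbb 1_{(Y_l^{(j)}>y)}-G_l\}+\frac1T\sum_{l\ge2}w_l(G_l-G)-\frac{w_1G}T. \tag{16}
$$

By $(\mathcal D)$, $(\mathcal K)$ and the binomial Chernoff bound, there is a constant $\varsigma>0$ such that
$$\Pr(T<\varsigma m)\le e^{-\varsigma m}\lesssim m^{-q}\le(ta)^q.$$
The left side of (16) is at most one in absolute value, so this event contributes $O\{(ta)^q\}$ to its $q$th moment. Suppose now that $T\ge\varsigma m$, and put $G^+:=\max(G,t)$.

If $w_l>0$, then $G_l\le2G^+$. Otherwise $(\mathcal F)$ and (15) would give
$$G_l/2<G_l-G\le Mat^{1-\xi}G_l^\xi\le MaG_l,$$
which is impossible for small $a$. Applying $(\mathcal F)$ again shows that the second term in (16) is $O\{ta(G^+/t)^\xi\}$. The third term is $O(1/m)=O(ta)$.

For the first term, condition also on $X_2,\dots,X_n$. Rosenthal's inequality [18] states that $E|\sum A_l|^q\lesssim(\sum EA_l^2)^{q/2}+\sum E|A_l|^q$ for independent centered variables $A_l$. As $TG^+\ge\varsigma mt\ge\varsigma$, the $q$th absolute moment of the first term is at most a constant times

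$$
T^{-q}\{(TG^+)^{q/2}+TG^+\}\lesssim(G^+/m)^{q/2}\le(ta)^q(G^+/t)^{q/2}.
$$

Combine these bounds for $j=1,2$, and note that $G\le W_1$. With $v:=W_1/t$, we obtain

$$
E\big(|\breve W_1-W_1|^q\,\big|\,X_1,Y_1^{(1)},Y_1^{(2)}\big)\lesssim(ta)^q\max(1,v)^{q\xi'}. \tag{17}
$$

*Step 2: crossing a threshold.* Let $\sigma:=1/z\in(0,1]$. The two indicators in the lemma can differ only if $|\breve W_1-W_1|\ge t|v-\sigma|$. By (17) and Markov's inequality, the conditional probability of this event is at most a constant times

$$
\chi(v)\mathbb 1_{(v\le2)}+a^qv^{-q(1-\xi')}\mathbb 1_{(v>2)},\qquad\chi(v):=\min\{1,a^2/(v-\sigma)^2\}.
$$

We integrate this bound with respect to the law of $v$ given $X_1=x'$. By (10), an interval $I\subset[0,2]$ has probability $O\{\pi(x')(|I|+e_n)\}$. The upper level sets of $\chi$ are intervals, $\chi\le1$, and $\int\chi\,dv\le4a$. The first term therefore contributes $O\{\pi(x')(a+e_n)\}$.

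By (11), the second term contributes at most a constant times

$$
a^q\pi(x')\sum_{r\ge1}2^{-rq(1-\xi')}2^{2\kappa(r+1)}\lesssim a\,\pi(x').
$$

Both bounds are uniform in $\sigma$. Multiplying by $nK_1$ and integrating over $X_1$ gives $O\{\phi_1(a+e_n)\}$, as required. $\square$

**Proof of Theorem 3.1.** Define $\breve S_l$ and $\breve\Psi$ by replacing $W_i$ with $\breve W_i$. For admissible $\varphi$, integrate Lemma 3.1 against $|\mu|$ and use $K_i^2\lesssim K_i$. This gives

$$
E|\breve S_l(\varphi)-S_l(\varphi)|=O\{k(a+e_n)\}. \tag{18}
$$

With $b_n=0$, we see that (13) holds for $\breve S_l$ once $a$ is added to the remainder. Step 3 of the proof of Theorem 2.1 used no other property of the sample. It therefore yields (i), together with

$$
\breve\theta_n-\theta_0=\{\mathbf J^{-1}+o_P(1)\}\breve\Psi(\theta_0),\qquad\breve\nu_n/\nu_n=1+o_P(1).
$$

For (ii), take $b_n=\lambda/\sqrt k$. By (6), (9) and (18), $\breve\Psi(\theta_0)-\Psi(\theta_0)=o_P(k^{-1/2})$. Since $\Psi(\theta_0)=O_P(k^{-1/2})$, comparison with (14) completes the proof. $\square$

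**Proof of Proposition 3.1.** In [11] the law is fixed, $x$ is an interior point, and $f_X$, $C$ and $\eta$ are Hölder continuous and positive at $x$. For large $M$ and small $\eta_*$, this gives $(\mathcal D)$ and the conditions on $\eta$ and $C$ in $(\mathcal H)$. Assumptions $(\mathcal K)$ and $(\mathcal F)$, with $\xi=0$, are part of the hypotheses there. So are the first three conditions in (5).

The remainder in [11] has the form
$$\delta(y|x')=\delta(1|x')\exp\Big\{\int_1^{1/y}\frac{\varepsilon(s|x')}{s}\,ds\Big\}.$$
Here $\delta(1|\cdot)$ is continuous and non-zero at $x$, $\varepsilon(s|x)\to-\tau$ as $s\to\infty$, and $\varepsilon(s|\cdot)$ is $\beta'$-Hölder uniformly in $s$, with $h^{\beta'}\ln u\to0$. Hence

$$
\frac{\delta(y|x')}{\delta(y|x)}=\frac{\delta(1|x')}{\delta(1|x)}\exp\big\{O(\|x'-x\|^{\beta'})\ln(1/y)\big\}.
$$

For $x'$ near $x$, this gives $|\delta(y|x')|\le2y^{-\tau/2}|\delta(y|x)|$. The right side is bounded and tends to zero with $y$. Thus $(\mathcal H)$ and (5) hold.

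The same identity and the Potter bounds show that $\delta(tv|x')/\delta(t|x)\to v^\tau$ uniformly in $x'\in B_x(h)$ and $v\in(0,2]$. The conditions $\sqrt k\,\delta(t|x)\to\lambda$ and $\sqrt k\,h^\beta\ln u\to0$ of [11] then imply (6).

Next, $D(t|x)\le t$ gives $ku\le nh^p$. By (2), and since $k\to\infty$,

$$
\sqrt k\,a\le\frac{nh^pc^\gamma}{\sqrt k}+\sqrt{\frac{nh^p}{nc^p}}\longrightarrow0 .
$$

This is (9), and it implies $a\to0$.

Finally, the maximum in (2) is at least $n^{-\gamma/(2\gamma+p)}$, so $nh^p=o(n^{\gamma/(2\gamma+p)})$. If $|\delta(t|x)|\asymp t^\tau$, then $u\gtrsim k^{1/(2\tau)}$. Hence $nh^p\asymp ku^{1/\eta_0}\gtrsim(\sqrt k)^{2+1/(\eta_0\tau)}$, which gives the last claim. $\square$

**Proof of Theorem 4.1.** Consider any sequence of laws in $\mathcal P$. We have $\Delta_n(0)\lesssim u^{-\tau}=\epsilon_n$ and $u^{1-\xi}c^\gamma=\epsilon_n$. Also $nc^p/u=n\epsilon_n^{d_2}\ge\epsilon_n^{-2}$, so $a\le2\epsilon_n$.

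In (i), $h^\beta=\epsilon_n$ and $k\gtrsim n\epsilon_n^{d_1}\ge\epsilon_n^{-2}$. Theorem 3.1(i) gives $\breve\eta_n-\eta_0=O_P(\epsilon_n)$. As the sequence of laws is arbitrary, the bound is uniform. For known margins, use Theorem 2.1(i) in the same way.

In (ii), $u^{1/\eta_0}\asymp u^{1/\eta_*}$ on $\mathcal P_n$, so $k\asymp\omega_n^2$. Moreover, $h^p\le\epsilon_n^{-2}u^{1/\eta_*}/n\le\epsilon_n^{p/\beta}$. Conditions (5), (6) and (9) therefore hold with $\lambda=0$, and Theorem 3.1(ii) applies. $\square$

**Proof of Theorem 4.2.** We use the method of two fuzzy hypotheses; see [19, Chapter 2]. Suppose that $\eta_0$ is constant under each of two priors, that the two values differ by at least $2s$, and that the two mixture laws of the sample are at total variation distance at most $1/2$. Then every estimator has an error of at least $s$, with probability at least $1/4$, under some law charged by one of the priors. In this proof $t\to0$ is a sequence to be chosen, and $w:=1/(4\kappa)$.

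*Step 1: a family of bivariate laws.* Let $\ell$ be the maximum of finitely many linear forms on $[0,\infty)^2$ with non-negative coefficients. Put $\ell_1:=\ell(1,0)$ and $\ell_2:=\ell(0,1)$. Let $\lambda_1,\lambda_2$ be such that

$$
1/2\le\lambda_j\le\ell_j,\qquad1\le\ell_j\le\kappa,\qquad\kappa':=\ell(1/\lambda_1,1/\lambda_2)\in[\kappa-t^\tau,\kappa]. \tag{19}
$$

The function $\ell(y_1/\ell_1,y_2/\ell_2)$ is convex, homogeneous of order one, and lies between $\max(y_1,y_2)$ and $y_1+y_2$. These properties characterize bivariate stable tail dependence functions [3, Section 8.2]. Hence there is a pair of positive variables with
$$\Pr(E_1>y_1,E_2>y_2)=e^{-\ell(y_1,y_2)},\qquad y_1,y_2\ge0.$$

Let $\mu$ be the sum of two measures on $(0,1/2]^2$. The first is $wt^\kappa$ times the law of $(te^{-E_1},te^{-E_2})$. The second is carried by $\{(s,s):t<s\le1/2\}$ and has density $w\kappa s^{\kappa-1}$ in $s$. The total mass of $\mu$ is $w2^{-\kappa}$, and its marginal densities are

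$$
f_j(v)=wt^{\kappa-1}\ell_j(v/t)^{\ell_j-1}\quad(v\le t),\qquad f_j(v)=w\kappa v^{\kappa-1}\quad(t<v\le1/2).
$$

Put $G_j(v):=t(v/t)^{\lambda_j}$ on $[0,t]$ and $G_j(v):=v$ on $[t,1]$. By (19), $f_j\le\min(1/4,G_j'/2)$. Define $Q=Q(\ell,\lambda_1,\lambda_2)$ on $(0,1)^2$ as $\mu$ plus the measure with Lebesgue density

$$
\begin{cases}2\{G_1'(v_1)-f_1(v_1)\},&v_1\le1/2<v_2,\\ 2\{G_2'(v_2)-f_2(v_2)\},&v_2\le1/2<v_1,\\ 4w2^{-\kappa},&v_1,v_2>1/2,\end{cases}
$$

and zero elsewhere. Then $Q$ is a probability measure with margins $G_1$ and $G_2$.

Take $Y^{(j)}=-V_j$ with $(V_1,V_2)\sim Q$, so that $\overline F_j(Y^{(j)})=G_j(V_j)$. Since $G_j^{-1}(te^{-y})=te^{-y/\lambda_j}$ for $y\ge0$, the diagonal in (1) is

$$
D(s)=\begin{cases}wt^\kappa(s/t)^{\kappa'},&s\le t,\\ ws^\kappa,&t\le s\le1/2,\\ 2s-1+4w2^{-\kappa}(1-s)^2,&s\ge1/2.\end{cases} \tag{20}
$$

Thus (1) holds with $\eta=1/\kappa'\in[\eta_*,\eta_*+t^\tau]$ and $C=wt^{\kappa-\kappa'}\in[w/2,w]$. The remainder $\delta$ vanishes on $(0,t]$ and is $O(1)$ on $[1/2,1]$. On $[t,1/2]$,

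$$
0\le\delta(s)/\eta=(s/t)^{\kappa-\kappa'}-1\le2t^\tau\ln(s/t)\le2s^\tau/\tau .
$$

Hence $|\delta(s)|\le Ms^\tau$ on $(0,1]$ when $M$ is large.

*Step 2: proof of (i).* Let $\epsilon:=b_0n^{-1/(2+d_1)}$ and $t:=\epsilon^{1/\tau}$, and let $X$ be uniform on $x+[-1,1]^p$. Take $\lambda_1=\lambda_2=1$. Under the first hypothesis, $\ell=\kappa\max(y_1,y_2)$. Under the second, given $X=x'$,

$$
\ell=\{\kappa-(\epsilon-\|x'-x\|^\beta)_+\}\max(y_1,y_2).
$$

Both laws belong to $\mathcal P_n$ by Step 1, and they have the same margins. Their values of $\eta_0$ differ by at least $\epsilon/\kappa^2$.

The conditional laws agree unless $\|x'-x\|\le\epsilon^{1/\beta}$. For such $x'$, the squared Hellinger distance between the two measures $\mu$ is $wt^\kappa$ times that between two exponential laws whose rates differ by at most $\epsilon$. It is therefore $O(t^\kappa\epsilon^2)$.

Each of the two off-diagonal rectangles contributes no more than this. Indeed, the diagonal density of $\mu$ is $f_1=f_2$, and $|\sqrt{1-f}-\sqrt{1-\tilde f}|\le|\sqrt f-\sqrt{\tilde f}|$ for $f,\tilde f\in[0,1/2]$.

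The squared Hellinger distance between the laws of the samples is thus $O(n\epsilon^{p/\beta}t^\kappa\epsilon^2)=O(b_0^{2+d_1})$. A small $b_0$ proves (i).

*Step 3: one joint tail, two coefficients.* For (ii), let

$$
A:=n^{-1/(2+d_2)},\qquad t:=A^{1/\tau},\qquad L:=\lceil2\log_2n\rceil .
$$

For $i=0,\dots,L$, put $\zeta_i:=2i/L-1$. Let $\kappa_i:=\kappa$ for even $i$ and $\kappa_i:=\kappa-A/L^2$ for odd $i$. Define

$$
\ell:=\max_{0\le i\le L}\ell^{(i)},\qquad\ell^{(i)}(y_1,y_2):=\kappa_i\,\frac{(1+\zeta_i)y_1+(1-\zeta_i)y_2}{2+A\zeta_i^2},
$$

and let the margins move along the curve

$$
\frac1{\lambda_1(\zeta)}:=1+A\zeta-\frac{A\zeta^2}2,\qquad\frac1{\lambda_2(\zeta)}:=1-A\zeta-\frac{A\zeta^2}2 .
$$

Direct substitution gives

$$
\ell^{(i)}\Big(\frac1{\lambda_1(\zeta)},\frac1{\lambda_2(\zeta)}\Big)=\kappa_i\Big\{1-\frac{A(\zeta-\zeta_i)^2}{2+A\zeta_i^2}\Big\}.
$$

At $\zeta=\zeta_r$ this equals $\kappa_r$ if $i=r$. If $i\ne r$, it is at most $\kappa\{1-4A/(3L^2)\}\le\kappa_r$. Therefore

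$$
\ell\{1/\lambda_1(\zeta_r),1/\lambda_2(\zeta_r)\}=\kappa_r,\qquad r=0,\dots,L. \tag{21}
$$

We have $\ell_j\le\kappa$, and the forms $\ell^{(0)}$ and $\ell^{(L)}$ show that $\ell_j\to\kappa>1$. Also $\lambda_j(\zeta)=1+O(A)$. Thus (19) holds at every $\zeta_r$.

Write $Q_\zeta:=Q\{\ell,\lambda_1(\zeta),\lambda_2(\zeta)\}$, whose construction is valid for all $\zeta\in[-1,1]$. The measure $\mu$ does not depend on $\zeta$. Nevertheless, by (20) and (21), the diagonal of $Q_{\zeta_r}$ takes one of two forms according to the parity of $r$.

*Step 4: the priors.* Put $R:=\lceil(At^{1-\xi})^{-1/\gamma}\rceil$. Let $X$ be uniform on the union of the $N:=(2R+1)^p$ cubes

$$
x+R^{-1}\big(4\mathbf i+[-1,1]^p\big),\qquad\mathbf i\in\{-R,\dots,R\}^p .
$$

By (3), $N\asymp ntA^2\le n$. The density of $X$ on its support lies between $6^{-p}$ and $4^{-p}$. The support is a product of subsets of the line. An interval of radius $r\le1$ centered in one of these subsets meets it in a set of length at least $r/4$. Hence $(\mathcal D)$ holds for large $M$.

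Let $\Pi_0$ and $\Pi_1$ be the probability measures that give mass $2^{1-L}\binom Lr$ to $\zeta_r$, for even and odd $r$ respectively. Under hypothesis $\iota\in\{0,1\}$, draw a value $\zeta$ from $\Pi_\iota$ independently for each cube, and use the conditional law $Q_\zeta$ throughout that cube. Then $\eta$, $C$ and $\delta$ do not depend on the covariate. The two values of $\eta_0$ differ by at least $A/(\kappa L)^2$.

It remains to verify $(\mathcal F)$. For $1/2\le\lambda\le\lambda'$ and $y\ge0$,

$$
0\le te^{-\lambda y}-te^{-\lambda'y}\le(\lambda'-\lambda)\,y\,te^{-\lambda y}\lesssim(\lambda'-\lambda)\,t^{1-\xi}(te^{-\lambda y})^\xi .
$$

In our case $\lambda'-\lambda=O(A)$ and $At^{1-\xi}\asymp R^{-\gamma}$, while distinct cubes are at distance at least of order $1/R$. So $(\mathcal F)$ holds, and all the laws constructed lie in $\mathcal P_n$.

*Step 5: the mixtures are close.* The density $q_\zeta$ of $Q_\zeta$ with respect to $Q_0$ equals one, except on the two strips where $v_j\le t$ and the other coordinate exceeds $1/2$. There,

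$$
q_\zeta=1+\frac{\lambda_j(\zeta)(v_j/t)^{\lambda_j(\zeta)-1}-1}{1-f_j(v_j)} .
$$

This expression is holomorphic in $\zeta$ on a neighborhood of the complex disc $|\zeta|\le2$, where $\lambda_j(\zeta)=1+O(A)$. On that neighborhood $\int q_\zeta\,dQ_0=1$, and

$$
\int|q_\zeta-1|^2dQ_0\le2t\sum_{j=1}^2\int_0^1|\lambda_jv^{\lambda_j-1}-1|^2dv=2t\sum_{j=1}^2\frac{|\lambda_j-1|^2}{2\operatorname{Re}\lambda_j-1}\le M_1tA^2
$$

for a constant $M_1$.

Consider a cube containing $m$ observations, and an event $\mathcal E$ determined by their responses. The function $\Phi(\zeta):=\int_{\mathcal E}q_\zeta^{\otimes m}\,dQ_0^{\otimes m}$ is holomorphic by dominated convergence and Morera's theorem. By the Cauchy–Schwarz inequality, $|\Phi|\le(1+M_1tA^2)^m$ on the disc. Cauchy's estimates bound its $r$th Taylor coefficient at zero by $2^{-r}(1+M_1tA^2)^m$.

The measures $\Pi_0$ and $\Pi_1$ are supported in $[-1,1]$. They have the same moments up to order $L-1$, because the $L$th finite difference of a polynomial of lower degree is zero. It follows that

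$$
\Big|\int\Phi\,d\Pi_0-\int\Phi\,d\Pi_1\Big|\le2^{2-L}(1+M_1tA^2)^m .
$$

The covariates have the same law under both hypotheses. Given the covariates, each mixture is a product over the cubes. The count $m$ in a cube is binomial with parameters $n$ and $1/N$. The total variation distance between the mixtures is therefore at most

$$
N2^{2-L}E(1+M_1tA^2)^m\le N2^{2-L}\exp(M_1ntA^2/N)=O(1/n).
$$

Since $A/L^2\asymp n^{-1/(2+d_2)}/\ln^2n$, this proves (ii). $\square$

**Theorem 4.2(ii) within the model of [11].** The design of Step 4 has a constant density on its support, has $x$ as an interior point, and meets the support condition of [11] uniformly in $n$. Only the form of $\delta$ has to be changed.

First, $\delta\ge0$ on $(0,1]$. This was shown in Step 1 for $s\le1/2$. On $[1/2,1]$, the slope of $D$ in (20) is at least one, whereas that of $Cs^{\kappa'}$ is at most $1/4$.

Now apply Step 1 with $\kappa'+\tau$ in place of $\kappa$, with $\ell=(\kappa'+\tau)\max(y_1,y_2)$ and $\lambda_1=\lambda_2=1$. This gives a copula whose diagonal is proportional to $s^{\kappa'+\tau}$ on $(0,1/2]$. Mix it, with weight $n^{-2}$, into the copula of each $Q_{\zeta_r}$, keeping the margins unchanged.

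The coefficient $\eta$ is unaffected, and the law of the sample moves by at most $1/n$ in total variation. The new remainder is positive, piecewise smooth, uniformly $O(s^\tau)$, proportional to $s^\tau$ near zero, and free of the covariate. It thus has the normalized regularly varying form required in [11], and the Hölder conditions imposed there on $\eta$, $C$ and $\delta$ hold trivially. $\square$
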